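\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathbf K}
\newcommand{\tA}{\widetilde{\mathbf A}}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\y}{\mathbf y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bth}{\bm\theta}
\newcommand{\beps}{\bm\epsilon}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
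\newcommand{\cE}{\mathcal E}
\newcommand{\tp}{^{\rm T}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Speed Limit of Sparse Median Regression over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a network minimize the $\ell_1$-regularized median loss at a linear rate? Existing methods converge linearly on a smooth surrogate, or until they reach the statistical error. We determine the best possible rate of convergence to the minimizer itself, for Gaussian designs whose dimension $p$ grows in proportion to the sample size. The rate is not linear. On every connected network, in the limit $p\to\infty$, the smallest error achievable in $T$ rounds is $(C_*+o(1))\,\bar d/T$. Here $C_*$ is explicit and does not depend on the graph, and $\bar d$ is a weighted mean distance between two nodes. The lower bound holds for all protocols with messages of $o(p^2)$ bits and unlimited local computation, even if the nodes are told the true coefficient and all the noises. A message passing algorithm with messages of $O(p\log p)$ bits attains the constant. The noise needs no moments, and its law may differ across nodes.
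\end{abstract}

\section{Introduction}

In decentralized learning, the nodes of a network fit one model to their pooled data while talking only to their neighbors. Local computation is usually cheap in such a system, and rounds of communication are expensive. Suppose that node $j\in[m]$ holds $n_j$ observations from the linear model
\begin{equation}\label{eq:model}
\y_j=\mathbf X_j\bbeta^*+\beps_j,\qquad \mathbf X_j\in\mathbb R^{n_j\times p},
\end{equation}
and let $N=\sum_jn_j$. With heavy-tailed noise and a sparse coefficient, the standard target is
\begin{equation}\label{eq:target}
\widehat\bbeta\in\arg\min_{\bbeta\in\mathbb R^p}\ \frac1N\sum_{j=1}^m|\y_j-\mathbf X_j\bbeta|_1+\lambda_N|\bbeta|_1 .
\end{equation}

Both terms of \eqref{eq:target} are non-smooth. Liu, Mao and Zhang \cite{LMZ} asked whether a decentralized method for this objective can nevertheless converge linearly. Their deSMR method does so on each of a sequence of least squares surrogates, and it estimates $\bbeta^*$ at a near-oracle rate. This does not say how fast $\widehat\bbeta$ itself can be computed, or whether a different use of the messages could do much better. We therefore ask: {\em what is the fastest rate at which any decentralized method can approach $\widehat\bbeta$, and which feature of the network determines it?}

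We answer both questions for Gaussian designs with $n_j/p\to\delta_j\in(0,\infty)$. The number of rounds needed to compute $\widehat\bbeta$ to accuracy $\eta$ is
\[
(1+o(1))\,\frac{C_*\,\bar d}{\eta}\quad\text{as }\eta\to0,\qquad\text{where}\quad \bar d=\sum_{j,k}\omega_j\omega_k\,d_{jk}.
\]
Here $d_{jk}$ is the graph distance. The weights $\omega_j$ sum to one and equal $1/m$ for identical nodes. The result has three parts.
\begin{itemize}
\item For every graph, node $j$ and number of rounds $T$, a scalar recursion defines a number $\cE_j(T)$. No protocol with messages of $o(p^2)$ bits has smaller error (Theorem~\ref{thm:lower}). We impose no span, oracle or continuity restriction. For comparison, the whole dataset consists of $O(p^2)$ numbers.
\item The recursion satisfies $\cE_j(T)\sim C_*\bar d/T$ (Theorem~\ref{thm:rate}). Hence no such protocol has a linear rate with dimension-free constants. The graph enters the leading term only through its mean distance.
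\item An algorithm that uses only matrix--vector products and coordinatewise maps attains $C_*\bar d/T$, including the constant (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Related Work}

Decentralized quantile regression was first treated by subgradient methods \cite{WL18}. Besides deSMR, linear convergence has been established for an ADMM scheme with large local samples \cite{WL23}. Most recently, Yang, Shi and Zhu \cite{YSZ} obtained it for gradient tracking with hard thresholding. As in \cite{LMZ}, their bound is on the distance to $\bbeta^*$ and contains a statistical error term. Guarantees of this form are compatible with our lower bound, which concerns the distance to $\widehat\bbeta$.

The classical multi-round lower bounds in distributed optimization are those of Arjevani and Shamir \cite{AS} and, for non-smooth objectives on networks, Scaman et al.\ \cite{Sca}. They use specially constructed functions, restrict the algorithm by a span condition, and do not identify constants. Information-theoretic bounds such as \cite{BGMNW} allow arbitrary messages but count the bits needed for estimation. A quadratic threshold also occurs for the memory of streaming Gaussian regression \cite{OAI}. We are not aware of an earlier round lower bound for computing \eqref{eq:target} on data from \eqref{eq:model}.

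Our algorithm is a form of approximate message passing (AMP) \cite{BM11,BM12,DM}. Takeuchi \cite{Tak} analyzed a decentralized AMP on trees. The closest optimality results are those of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They show that AMP has the smallest estimation error among centralized first order methods with regular nonlinearities. That class does not allow arbitrary messages or arbitrary local computation.

Several of our tools are borrowed. Lemma~\ref{lem:program} is a coupling form of state evolution, proved by the conditioning method of \cite{Bol,BM11}; see also \cite{Lu}. AMP with martingale increments appears in \cite{Mon}. Revealing one more step of a reference computation in each round is the pointer chasing argument of Nisan and Wigderson \cite{NW}. The system \eqref{eq:fixed} is from \cite{TAH}, and Bellec and Koriyama \cite{BK} studied its solvability for general losses. A recursion of the form $x\mapsto x-cx^{3/2}$ also governs critical ReLU networks \cite{HDR}. The main new step is to show that a subquadratic message cannot predict a node's response to an input that the node has not yet received.

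Section~\ref{sec:method} defines the protocols, the recursion and the algorithm. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material that follows.

\section{Methodology}\label{sec:method}

We first say what a decentralized method is allowed to do. We then introduce the recursion that gives the optimal error, and an algorithm that follows it.

\subsection{Decentralized Protocols}

The network is a connected undirected graph on $[m]$ with distances $d_{jk}$ and diameter $D$. At time $t=0,1,\dots$, node $j$ forms a message $M_{j,t}$ of at most $B$ bits, which reaches its neighbors at time $t+1$. The message is any measurable function of the node's data, the messages it has received, and public and private randomness. At time $T$, the node outputs $\bbeta_{j,T}\in\mathbb R^p$ under the same rule. A protocol may depend on $p$, $T$, the graph and the law of the data.

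Different messages to different neighbors are covered by concatenation. With $B=o(p^2)$, the class contains deSMR together with its local initial estimators, ADMM with exact local solves, and gradient tracking, provided that each transmitted coordinate takes $o(p)$ bits.

Put $\A_j=\mathbf X_j/\sqrt p$, $\bth=\sqrt p\,\bbeta^*$ and $\lambda=N\lambda_N/\sqrt p$. Then $\widehat\w=\sqrt p\,\widehat\bbeta$ minimizes
\begin{equation}\label{eq:L}
\cL(\w)=\frac1p\Big\{\sum_j\big(|\y_j-\A_j\w|_1-|\beps_j|_1\big)+\lambda|\w|_1\Big\}.
\end{equation}

\subsection{A Scalar Recursion on the Network}

Let $\theta$ and $\epsilon_j$ denote generic coordinates of $\bth$ and $\beps_j$, and let $Z$ be an independent standard normal variable. Write $\soft(s)=\sign(s)(|s|-\lambda)_+$ and $\clip(z)=\max\{-1,\min\{1,z\}\}$. For positive $\alpha,\nu,\chi,\kappa$, set
\[
W(s)=\soft(s)/\kappa,\qquad U(z)=\clip(z/\chi),\qquad S=\kappa\theta+\nu Z,\qquad e_j=\epsilon_j-\alpha Z .
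\]
We fix a solution, which exists by Proposition~\ref{prop:fixed}, of
\begin{equation}\label{eq:fixed}
\begin{gathered}
\alpha^2=\E(W(S)-\theta)^2,\qquad \nu^2=\sum_j\delta_j\E U(e_j)^2,\\
\kappa\chi=\Pb(|S|>\lambda)=\sum_j\delta_j\Pb(|e_j|<\chi).
\end{gathered}
\end{equation}
Define
\[
\rho=\kappa\chi,\qquad \omega_j=\delta_j\Pb(|e_j|<\chi)/\rho,\qquad \kappa_j=\omega_j\kappa,\qquad \nu_j^2=\delta_j\E U(e_j)^2 .
\]
In this scalar model, $\rho p$ is both the number of selected variables and the number of observations fitted exactly. The weight $\omega_j$ is node $j$'s share of those observations.

For $0\le x\le\nu^2$ and $0\le a\le\alpha^2$, let
\[
\begin{aligned}
W_x(s)&=\E W(s+\sqrt xZ),& S_x&=\kappa\theta+\sqrt{\nu^2-x}\,Z,& \Phi(x)&=\alpha^2-\E(W_x(S_x)-\theta)^2,\\
U_a(z)&=\E U(z+\sqrt aZ),& e_{j,a}&=\epsilon_j-\sqrt{\alpha^2-a}\,Z,& \Psi_j(a)&=\nu_j^2-\delta_j\E U_a(e_{j,a})^2 .
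\end{aligned}
\]
Thus $\Phi(x)$ is the mean squared error of predicting $W(S)$ when a Gaussian part of $S$ with variance $x$ is hidden. Put $F_j=\Psi_j\circ\Phi$. The recursion starts from $v_j(t)=\nu_j^2$ for $t<0$ and reads
\begin{equation}\label{eq:rec}
x_j(t)=\sum_{k=1}^m v_k(t-d_{jk}),\qquad v_j(t)=F_j(x_j(t)),\qquad \cE_j(t)=\sqrt{\Phi(x_j(t))},\qquad t\ge0 .
\end{equation}
It is implicit because $d_{jj}=0$, which reflects unlimited local computation. It has a unique solution, since $F_j$ takes values in $[0,\nu_j^2]$ and has Lipschitz constant $\omega_j<1$ (Lemma~\ref{lem:scalar}).

\subsection{Message Passing with Vanishing Smoothing}

Each node keeps a dual vector $\bu_j\in\mathbb R^{n_j}$, a summary $\bs_j\in\mathbb R^p$ and a deterministic number $v_j$. Given pairs $(\bs_k,v_k)$ from the other nodes, a \emph{local step} at node $j$ is
\begin{equation}\label{eq:step}
\begin{gathered}
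x\leftarrow\sum_kv_k,\qquad \w\leftarrow W_x\Big(\sum_k\bs_k\Big),\qquad \bu_j\leftarrow U_{\Phi(x)}(\y_j-\A_j\w+\chi\bu_j),\\
\bs_j\leftarrow\A_j\tp\bu_j+\kappa_j\w,\qquad v_j\leftarrow F_j(x),
\end{gathered}
\end{equation}
where scalar functions act coordinatewise.

\begin{algorithm}[H]
\caption{Decentralized message passing for $\ell_1$-regularized median regression.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Local data, the number $L$ of inner steps, and an initial state: a time $t_0$, vectors $\bu_j$, and pairs $(\bs_j,v_j)$ for the times $t_0-D,\dots,t_0-1$.
\FOR{$t=t_0,t_0+1,\dots$, at each node $j$}
\STATE For each $k\ne j$, take the pair $(\bs_k,v_k)$ of time $t-d_{jk}$;
\STATE Perform \eqref{eq:step} $L$ times, and report $\w/\sqrt p$ as the current estimate;
\STATE Send $(\bs_j,v_j)$ to the neighbors, and relay the newest pairs of the other nodes;
\ENDFOR
\end{algorithmic}
\end{algorithm}

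We use two initial states. The \emph{oracle start} has $t_0=0$, $\bu_j=0$ and $(\bs_j,v_j)=(\kappa_j\bth,\nu_j^2)$, so it needs $\bbeta^*$. The \emph{warm start} of Section~\ref{sec:upper} is computed from the data in a number of rounds that does not depend on $p$, $T$ or $L$.

\begin{rem}
Transmitted coordinates are truncated to $[-p,p]$ and rounded to multiples of $1/p$, so a message has $O(p\log p)$ bits. The scalar constants in the algorithm depend on the laws of $\theta$ and $\epsilon_j$.
\end{rem}

\section{Theoretical Results}\label{sec:theory}

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms. An event holds with high probability (w.h.p.) if its probability tends to one as $p\to\infty$.

\subsection{Technical Assumptions}

\begin{assum}\label{a1}
The graph is fixed and connected, with $m\ge2$. We have $n_j/p\to\delta_j\in(0,\infty)$, and $\lambda_N=\lambda\sqrt p/N$ for a fixed $\lambda>0$.
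\end{assum}
\begin{assum}\label{a2}
The entries of $\mathbf X_1,\dots,\mathbf X_m$ are independent $N(0,1)$ variables.
\end{assum}
\begin{assum}\label{a3}
The coordinates of $\sqrt p\,\bbeta^*$ are i.i.d.\ from a fixed law with finite second moment. The coordinates of $\beps_j$ are i.i.d.\ with a fixed bounded density $f_j$. The coefficient, noises and designs are mutually independent.
\end{assum}

These assumptions hold throughout. Assumption~\ref{a1} allows $n_j>p$, as in \cite{LMZ}, and also $p>N$. Assumption~\ref{a3} allows any fraction of zero coefficients, and noise such as Cauchy at one node and Gaussian at another.

\begin{prop}\label{prop:fixed}
The system \eqref{eq:fixed} has a solution in $(0,\infty)^4$.
\end{prop}

Results of this type are due to \cite{BK}. We include a direct proof for our case.

\subsection{A Lower Bound for All Protocols}

\begin{thm}\label{thm:lower}
Fix $T\ge0$, a node $j$ and $\eta>0$. Every sequence of protocols with $B=o(p^2)$ satisfies
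\[
|\bbeta_{j,T}-\widehat\bbeta|_2\ge\cE_j(T)-\eta\qquad\text{w.h.p.}
\]
This remains true if every node is given $\bbeta^*$ and $\beps_1,\dots,\beps_m$.
\end{thm}

To evaluate the bound, let $f_S$ and $f_{e_j}$ be the densities of $S$ and $e_j$. Put
\[
q=f_S(\lambda)+f_S(-\lambda),\qquad r_j=\delta_j\{f_{e_j}(\chi)+f_{e_j}(-\chi)\},\qquad r=\sum_jr_j .
\]

\begin{thm}\label{thm:rate}
For every node $j$, the numbers $\cE_j(T)$ are positive and
\[
\lim_{T\to\infty}T\,\cE_j(T)=C_*\bar d,\qquad\text{where}\quad C_*=\frac{3\sqrt\pi\,\rho}{r+\kappa q/\sqrt\rho}.
\]
\end{thm}

The proof shows where the double non-smoothness enters. Each of $W'$ and $U'$ takes only one nonzero value. Together with \eqref{eq:fixed}, this forces $\sum_jF_j'(0)=1$ for every noise law and every $\lambda$. The recursion therefore has no linear contraction. Its progress comes from a term of order $x^{3/2}$, produced by the kinks of $W$ and $U$.

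\subsection{Optimality of the Algorithm}

\begin{thm}\label{thm:upper}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] For every $T$ and all sufficiently large $L$, Algorithm~\ref{alg} with the oracle start satisfies $|\bbeta_{j,T}-\widehat\bbeta|_2\le\cE_j(T)+\eta$ for all $j$, w.h.p.
\item[(b)] For every sufficiently large $T$ there is an $L$ such that Algorithm~\ref{alg} with the warm start, after $T$ rounds in total, satisfies
\[
\max_j|\bbeta_{j,T}-\widehat\bbeta|_2\le(1+\eta)\frac{C_*\bar d}{T}\qquad\text{w.h.p.}
\]
\end{enumerate}
\end{thm}

Part (a) shows that Theorem~\ref{thm:lower} is exact for every $T$ when $\bbeta^*$ is given. Part (b) shows that not knowing $\bbeta^*$ costs nothing to leading order. The three theorems immediately give the round complexity.

\begin{cor}\label{cor}
Let $T_*(\eta)$ be the least $T$ for which some sequence of protocols with $B=o(p^2)$ achieves $\max_j|\bbeta_{j,T}-\widehat\bbeta|_2\le\eta$ w.h.p. Then $\eta\,T_*(\eta)\to C_*\bar d$ as $\eta\to0$.
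\end{cor}

For identical nodes, $\bar d$ equals $1-1/m$ on the complete graph, $2(1-1/m)^2$ on the star, and $(m^2-1)/(3m)$ on the path. Now take a large clique with a pendant path of about $m^{1/3}$ nodes. Its diameter is large, but $\bar d$ is close to one. Even the node at the far end of the path then converges almost as fast as on the complete graph.

\section{Conclusion}\label{sec:concl}

We determined the round complexity of $\ell_1$-regularized median regression on high-dimensional Gaussian data, with its leading constant, on every connected network. Linear convergence with dimension-free constants is impossible with subquadratic messages, whatever the nodes compute locally.

Our limits take $p\to\infty$ before $T\to\infty$, so they do not exclude linear rates that deteriorate with the dimension. They also do not cover the very sparse regime in which only $o(p)$ variables are selected. That regime, correlated designs, and horizons that grow with $p$ remain to be studied.

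\appendix
\section*{Supplementary Material}

For a vector $\mathbf z$ of any length, write $\|\mathbf z\|=|\mathbf z|_2/\sqrt p$. We write $\mathbf z\approx\mathbf z'$ if $\|\mathbf z-\mathbf z'\|\to0$ in probability. Constants $C$ may depend on the model, on $L$ and on the time horizon, but not on $p$. We use without comment that $\|\A_j\|_\op\le C$ w.h.p.

\section{The Scalar Recursion}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\delta=\sum_j\delta_j$, and let $\epsilon$ have density $\sum_j\delta_jf_j/\delta$. For $a\ge0$ and $v>0$, define
\begin{align*}
P(a,v)&=\sup\{\delta\,\E[u(\epsilon-aZ)-|\epsilon|]:\ |u|\le1,\ \delta\E u^2\le v^2\},\\
Q(a,v)&=\inf\{\E[\lambda|\theta+b|-vZb]:\ \E b^2\le a^2\},
\end{align*}
where $u=u(\epsilon,Z)$ and $b=b(\theta,Z)$. The sum $G=P+Q$ is finite, continuous, convex in $a$ and concave in $v$.

For $a>0$ and $0<v<\sqrt\delta$, pointwise optimization of the Lagrangians gives the optimizers
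\[
u=\clip((\epsilon-aZ)/\chi),\qquad b=\soft(\kappa\theta+vZ)/\kappa-\theta .
\]
Here $\chi,\kappa>0$ make the constraints tight. They exist uniquely and are continuous in $(a,v)$, because $\E u^2$ decreases strictly from $1$ to $0$ in $\chi$, and $\E b^2$ decreases strictly from $\infty$ to $0$ in $\kappa$. The envelope theorem and Gaussian integration by parts give
\[
\partial_vG=\chi v-\E[Zb]=\chi v-\frac v\kappa\Pb(|\kappa\theta+vZ|>\lambda),\qquad
\partial_aG=\frac{a\delta}\chi\Pb(|\epsilon-aZ|<\chi)-\kappa a .
\]
So any critical point $(\alpha,\nu)$ solves \eqref{eq:fixed}. We find one inside a rectangle $[0,a_1]\times[v_0,\sqrt\delta]$.

\emph{Choice of $a_1$.} Take a small $v_1$, and $M$ with $\Pb(|\epsilon|>M)\le v_1^2/(2\delta)$. Use $u=\sign(\epsilon)$ if $|\epsilon|>M$, and $u=-v_1\sign(Z)/(2\sqrt\delta)$ otherwise. This gives
\[
P(a,v_1)\ge \tfrac14\sqrt\delta\,\E|Z|\,v_1a-2\delta M,\qquad\text{while}\qquad
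Q(a,v_1)\ge-\lambda\E|\theta|-a\{\E\soft(v_1Z)^2\}^{1/2}.
\]
The last square root is $o(v_1)$. For $v_1$ small enough we can therefore choose $a_1$ with $G(a_1,v_1)>\lambda\E|\theta|$. Note that $G(0,v)\le\lambda\E|\theta|$ on $(0,\sqrt\delta]$, with equality only at $v=\sqrt\delta$.

\emph{Choice of $v_0$.} If $v\le\sqrt\delta/2$, then $\Pb(|\epsilon-aZ|\ge\chi)\le1/4$. The density of $\epsilon-aZ$ is bounded uniformly in $a$. Hence $\chi$, and then $(\chi v)^2=\delta\E\min\{(\epsilon-aZ)^2,\chi^2\}$, are bounded away from zero.

On the other hand, $\E[Zb]\to0$ as $v\to0$, uniformly in $0<a\le a_1$. If $\kappa\ge\sqrt v$, it is at most $\sqrt v$. Otherwise $b+\theta$ vanishes outside $\{\sqrt v|\theta|+v|Z|>\lambda\}$, and we apply Cauchy--Schwarz to $\E[Z(b+\theta)]$. So some $v_0\le v_1$ has $\partial_vG(a,v_0)>0$ for all $0<a\le a_1$.

\emph{The saddle point is interior.} By the minimax theorem, $G$ has a saddle point $(\alpha,\nu)$ on the rectangle. Since $G(\alpha,v_1)\le G(0,\nu)\le\lambda\E|\theta|$, we have $\alpha\ne a_1$.

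If $\alpha=0$, then $\nu=\sqrt\delta$. But $P(a,\sqrt\delta)=\delta\E[|\epsilon-aZ|-|\epsilon|]=o(a)$ as $a\to0$. Taking $b$ proportional to $\soft(\sqrt\delta Z)$ gives $Q(a,\sqrt\delta)\le\lambda\E|\theta|-ca$ with $c>0$. This contradicts the minimality of $\alpha=0$.

Finally, $\nu\ne v_0$ by construction. As $v\uparrow\sqrt\delta$, we have $\chi\to0$ while $\E[Zb]$ has a positive limit, so $\nu\ne\sqrt\delta$.
\end{proof}

\begin{lem}\label{lem:scalar}
We have $\E W_x'(S_x)=\chi$ and $\delta_j\E U_a'(e_{j,a})=\kappa_j$. Moreover,
\[
\Phi'(x)=\E W_x'(S_x)^2,\qquad \Psi_j'(a)=\delta_j\E U_a'(e_{j,a})^2 .
\]
The functions $\Phi,\Psi_j,F_j$ vanish at zero and are strictly increasing and concave. As $x\to0$, we have $\Phi(x)\sim\rho x/\kappa^2$ and
\begin{equation}\label{eq:expand}
F_j'(x)=\omega_j-\tfrac32c_j\sqrt x+o(\sqrt x),\qquad c_j=\frac{2(\omega_jq+r_j\sqrt\rho/\kappa)}{3\sqrt\pi\,\rho}>0 .
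\end{equation}
\end{lem}

\begin{proof}
Realize $S_x$ as $\kappa\theta$ plus a Brownian motion at time $\nu^2-x$. As $x$ decreases, $W_x(S_x)$ and $W_x'(S_x)$ are martingales. The second has mean $\E W'(S)=\rho/\kappa=\chi$. It\^o's isometry for the first gives the formula for $\Phi'$. Since $\Phi'$ is the second moment of the second martingale, it is positive and nonincreasing in $x$. The same argument applies to $\Psi_j$.

Let $\pi_x(s)=\Pb(|s+\sqrt xZ|>\lambda)=\kappa W_x'(s)$. Then
\[
\rho-\kappa^2\Phi'(x)=\E[\pi_x(S_x)(1-\pi_x(S_x))].
\]
The density of $S_x$ converges uniformly to the bounded continuous function $f_S$. Substitute $s=\pm\lambda+\sqrt x\,z$ and use $\int\Pb(Z<z)\Pb(Z>z)\,dz=1/\sqrt\pi$. This gives the first of the expansions
\[
\kappa^2\Phi'(x)=\rho-q\sqrt{x/\pi}+o(\sqrt x),\qquad
\chi^2\Psi_j'(a)=\omega_j\rho-r_j\sqrt{a/\pi}+o(\sqrt a),
\]
and the second follows in the same way. The chain rule and $\kappa\chi=\rho$ give \eqref{eq:expand}.
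\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The solution of $v=F_j(v+z)$ increases with $z$ and is positive for $z>0$. By induction, $v_j(t)$ and $x_j(t)$ are positive and nonincreasing in $t$. All $x_j(t)$ have the same limit $x$, and $x=\sum_kF_k(x)$. By concavity and \eqref{eq:expand}, $\sum_kF_k(x)<x$ for $x>0$. So the limit is zero.

For $t\ge D$, the recursion says
\begin{equation}\label{eq:comp}
x_j(t)-F_j(x_j(t))=\sum_{k\ne j}F_k(x_k(t-d_{jk})).
\end{equation}
The maps $x\mapsto x-F_j(x)$ and $F_k$ are strictly increasing. Hence a supersolution that dominates a solution at $D$ consecutive times dominates it afterwards. The analogous statement holds for subsolutions.

Let $c=\sum_kc_k$ and $d_j=\sum_k\omega_kd_{jk}$, and try $\bar x_j(t)=a^2/(t-d_j)^2$. Since $F_k(x)=\omega_kx-c_kx^{3/2}+o(x^{3/2})$ and $\sum_k\omega_kd_k=\bar d$,
\begin{align*}
\bar x_j(t)&=\frac{a^2}{t^2}+\frac{2a^2d_j}{t^3}+o(t^{-3}),\\
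\sum_kF_k(\bar x_k(t-d_{jk}))&=\frac{a^2}{t^2}+\frac{2a^2(d_j+\bar d)-ca^3}{t^3}+o(t^{-3}).
\end{align*}
For large $t$, therefore, $\bar x$ is a supersolution if $a>2\bar d/c$ and a subsolution if $0<a<2\bar d/c$. Both $x$ and $\bar x$ are positive and tend to zero. Shifting one of them in time gives the required ordering on an initial window. It follows that $t\sqrt{x_j(t)}\to2\bar d/c$, and so
\[
t\,\cE_j(t)\to\frac{\sqrt\rho}{\kappa}\cdot\frac{2\bar d}c=C_*\bar d .\qedhere
\]
\end{proof}

\section{State Evolution as a Coupling}

Let $\A$ be one of the $\A_j$. We say that $\A$ is \emph{exposed on} subspaces $(\cU,\cV)$ given a $\sigma$-field $\cF$ if
\begin{equation}\label{eq:exposed}
\A=\K+P_\cU^\perp\tA P_\cV^\perp,\qquad \K=\A-P_\cU^\perp\A P_\cV^\perp ,
\end{equation}
where $\cU,\cV,\K$ are $\cF$-measurable and $\tA$ is a copy of $\A$ independent of $\cF$. Here $P_\cU$ is the orthogonal projection, and we enlarge the probability space when needed.

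Let $\bb\notin\cV$ be $\cF$-measurable, and let $\mathbf e$ be the unit vector along $P_\cV^\perp\bb$. With an independent standard Gaussian vector $\Z^\circ$, form the \emph{innovation}
\[
\Z=\sqrt p\,P_\cU^\perp\A\mathbf e+P_\cU\Z^\circ .
\]
It is standard Gaussian and independent of $\cF$. After we observe either $\Z$ or $\A\bb$, the matrix is exposed on $(\cU,\cV+\mathbb R\bb)$, and $\K$ has increased by $P_\cU^\perp\Z\mathbf e\tp/\sqrt p$. The same holds for products with $\A\tp$.

A \emph{program} is a finite recursive definition of scalar random variables. It starts from independent groups of side variables. The column group is square integrable and contains $\theta$. Each node $j$ has a row group that contains $\epsilon_j$. Each instruction picks a node $j$ and does one of the following.
\begin{itemize}
\item It takes a Lipschitz function $b$ of the column side variables and earlier fields $H_ku$, $k\in[m]$, and creates a field $\Gamma_jb$.
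\item It takes a bounded Lipschitz function $u$ of node $j$'s row side variables and earlier fields $\Gamma_jb$, and creates a field $H_ju$.
\end{itemize}
The $2m$ families of fields are centered Gaussian, and independent of each other and of the side variables. Their covariances are
\[
\E[\Gamma_jb\,\Gamma_jb']=\E[bb'],\qquad \E[H_ju\,H_ju']=\delta_j\E[uu'] .
\]
In particular, $\Gamma_j$ and $H_j$ are linear. Bold letters denote vectors of i.i.d.\ copies. There are $p$ copies of $b$ and $H_ju$, and $n_j$ copies of $u$ and $\Gamma_jb$.

\begin{lem}\label{lem:program}
Suppose we are given vectors of i.i.d.\ side variables, independent of the matrices. The field vectors of a program can be constructed as fixed linear combinations of innovations, so that
\[
\A_j\bb\approx\bm\Gamma_jb+\sum_u\E\Big[\frac{\partial b}{\partial(H_ju)}\Big]\bu,\qquad
\A_j\tp\bu\approx\mathbf H_ju+\delta_j\sum_b\E\Big[\frac{\partial u}{\partial(\Gamma_jb)}\Big]\bb .
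\]
The sums run over earlier instructions at node $j$. An instruction at node $j$ uses only $\A_j$, private Gaussian vectors, and the vectors of node $j$'s current and earlier instructions.
\end{lem}

Every function used below is smooth or is applied to a Gaussian variable of positive variance, so the expected derivatives are well defined.

\begin{proof}
Apply Gram--Schmidt to the scalar variables submitted at node $j$, skipping linearly dependent ones. This gives variables $\bar b_i$ that are orthonormal for $\E[bb']$, and variables $\bar u_i$ that are orthonormal for $\delta_j\E[uu']$. Expose $\A_j$ along their vectors in the order of the program. Take the innovations $\Z_i$ and $\Z_i'$ as $\bm\Gamma_j\bar b_i$ and $\mathbf H_j\bar u_i$, and extend linearly. Each innovation is independent of the past, so all vectors have exactly the required law.

By the law of large numbers, the vectors $\bar\bb_i/\sqrt p$ are asymptotically orthonormal, and so are the $\bar\bu_i/\sqrt p$. An innovation has a projection of Euclidean length $O_{\Pb}(1)$ on the previously exposed subspace. Therefore, at every point of the construction,
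\[
\Big\|\K-\frac1p\sum_i\Z_i\bar\bb_i\tp-\frac1p\sum_i\bar\bu_i(\Z_i')\tp\Big\|_\op\to0\quad\text{in probability}.
\]
Once $b$ has been processed, $\A_j\bb=\K\bb\approx\sum_i\E[\bar b_ib]\Z_i+\sum_i\E[Z_i'b]\bar\bu_i$. The first sum is $\bm\Gamma_jb$. Gaussian integration by parts gives $\E[Z_i'b]=\sum_u\E[\partial b/\partial(H_ju)]\,\delta_j\E[\bar u_iu]$, which identifies the second sum. The transposed identity is proved in the same way, with the factor $\delta_j$ coming from $n_j/p$.
\end{proof}

\section{Two Reference Runs and the Minimizer}

The \emph{full run} is the following program. It starts from $h_k=0$ for all $k$, and has one \emph{stage} $(j,t)$ for each node $j$ and each time $t\ge0$ up to a fixed horizon. In stage $(j,t)$, the field $h_k$ for $k\neq j$ takes its value from the end of stage $(k,t-d_{jk})$, or is zero if $t<d_{jk}$. The stage performs $L$ steps
\begin{equation}\label{eq:ideal}
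\begin{gathered}
x=\nu^2-\sum_k\Var h_k,\qquad w=W_x\Big(\kappa\theta+\sum_kh_k\Big),\qquad g=\Gamma_j(w-\theta),\\
u=U_{\Phi(x)}(\epsilon_j-g),\qquad h_j\leftarrow h_j+H_j\Delta u .
\end{gathered}
\end{equation}
Here $\Delta$ denotes the change since the previous step at node $j$, with $w=\theta$ and $u=0$ before the very first step. The fields created are $\Delta g=\Gamma_j\Delta w$ and $\Delta h=H_j\Delta u$. In the full run, $h_j=H_ju$ after each step.

The \emph{truncated run} is the same, except that the update of $h_j$ is omitted in the last step of every stage. This omission is essential for the lower bound. It makes the first increment of the next stage depend on no new field of node $j$'s own.

In either run, let $w_{j,t}$ and $x_{j,t}$ be the values in the last step of stage $(j,t)$.

\begin{lem}\label{lem:runs}
Both runs are well defined, and the following hold.
\begin{enumerate}
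\item[(a)] All increments $\Delta g$ and $\Delta h$ are independent. At each node, the successive values of $w$ form a martingale given $\theta$, with respect to the increments $\Delta h$ they use. The same holds for $u$ given $\epsilon_j$, with respect to the $\Delta g$. Also, $\Var g=\alpha^2-\Phi(x)$.
\item[(b)] Throughout stage $(j,t)$ we have $x\ge x_j(t)$. As $L\to\infty$, we have $x_{j,t}\to x_j(t)$, and $\E(\Delta u)^2\to0$ for the last step of the stage.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Use induction over the steps. The successive arguments of $W_x$ at a node differ by independent Gaussian increments, and $x$ falls by the variance added. So the values of $w$ form a martingale. The $\Delta w$ are then orthogonal, and the $\Delta g$ are independent. We have $\Var g=\E(w-\theta)^2=\alpha^2-\Phi(x)$, so the same reasoning applies to $u$ and $\Delta h$. Finally, $\Var h_j\le\delta_j\E u^2=\nu_j^2-F_j(x)$, which keeps $x$ positive.

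(b) The last inequality and the monotonicity of $F_j$ and $v_j(\cdot)$ show, by induction, that $\nu_j^2-\Var h_j\ge v_j(t)$ throughout stage $(j,t)$. Hence $x\ge x_j(t)$.

Let $x^{(l)}$ be the value of $x$ in step $l$ of the stage, and let $\tau_l=\delta_j\E(\Delta u)^2$ in that step. For $l\ge2$,
\[
\tau_l=F_j(x^{(l-1)})-F_j(x^{(l)})\le\omega_j(x^{(l-1)}-x^{(l)})=\omega_j\tau_{l-1}.
\]
So $\tau_L\le\omega_j^{L-1}\nu^2$. The end-of-stage values of $\nu_j^2-\Var h_j$ thus satisfy the recursion for $v_j(t)$ up to an error of at most $(t+1)\omega_j^{L-1}\nu^2$. Since $F_j$ is a contraction, they converge to $v_j(t)$ by induction on $t$.
\end{proof}

We next show that both runs approach $\widehat\w$. Put
\[
\cL_*=\sum_j\delta_j\E[(|e_j|-\chi)_+-|\epsilon_j|]+\lambda\E|W(S)| .
\]

\begin{lem}\label{lem:stable}
For each $\eta>0$ there is $\zeta>0$ such that the following holds w.h.p. If $\big|\|\w-\bth\|-\alpha\big|\le\zeta$ and $\cL(\w)\le\cL_*+\zeta$, then $\|\w-\widehat\w\|\le\eta$ for every minimizer $\widehat\w$.
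\end{lem}

\begin{proof}
We use Gordon's inequality in the form of \cite{TOH}. For a standard Gaussian matrix $\mathbf G$, independent standard Gaussian vectors $\Z,\Z'$, compact ranges of $\bb$ and $\bu$, and a continuous function $\psi$,
\[
\Pb\Big(\min_\bb\max_\bu\,\{\bu\tp\mathbf G\bb+\psi(\bb,\bu)\}<c\Big)\le2\,\Pb\Big(\min_\bb\max_\bu\,\{|\bb|_2\Z\tp\bu+|\bu|_2\bb\tp\Z'+\psi(\bb,\bu)\}\le c\Big).
\]
Fix a positive $a\ne\alpha$, and stack the noises into $\beps$. To bound $\cL(\bth+\bb)$ from below on the sphere $\|\bb\|=a$, it suffices to bound
\begin{equation}\label{eq:AO}
\min_{\|\bb\|=a}\ \max_{\bu\in[-1,1]^N}\ \frac1p\big\{\bu\tp(\beps-a\Z)-|\beps|_1\big\}+\frac1p\big\{\lambda|\bth+\bb|_1-\|\bu\|\,\bb\tp\Z'\big\}.
\end{equation}

Choose $\bu$ with coordinates $u_a=\clip((\epsilon_j-aZ)/\chi_a)$, where $\chi_a>0$ is such that $\sum_j\delta_j\E u_a^2=\nu^2$. Then $\|\bu\|\to\nu$. Let $u_\alpha=U(e_j)$. The value $u_a$ maximizes $u(\epsilon_j-aZ)-\chi_au^2/2$ over $[-1,1]$. By strong concavity,
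\[
\sum_j\delta_j\E[(u_a-u_\alpha)(\epsilon_j-aZ)]\ge\frac{\chi_a}2\sum_j\delta_j\E(u_a-u_\alpha)^2=:\zeta_a .
\]
We have $\zeta_a>0$, because on $\{|e_j|<\chi\}$ the equation $u_a=u_\alpha$ confines $(\epsilon_j,Z)$ to a line. Also, $u_\alpha e_j=(|e_j|-\chi)_++\chi u_\alpha^2$ and $-\sum_j\delta_j\E[Zu_\alpha]=\kappa\alpha$. So the first term of \eqref{eq:AO} has a limit that is at least
\[
\sum_j\delta_j\E[(|e_j|-\chi)_+-|\epsilon_j|]+\chi\nu^2+\kappa\alpha(a-\alpha)+\zeta_a .
\]

For the second term, $b_*=W(\kappa\theta+\nu Z')-\theta$ minimizes the $\kappa$-strongly convex function $\lambda|\theta+b|-\nu Z'b+\kappa b^2/2$. It satisfies $\E b_*^2=\alpha^2$ and $\E[Z'b_*]=\chi\nu$. On the sphere, $\|\bb-\bb_*\|\ge|a-\alpha|-o_{\Pb}(1)$. Up to a uniform $o_{\Pb}(1)$, the second term is therefore at least
\[
\lambda\E|W(S)|-\chi\nu^2+\tfrac\kappa2\{\alpha^2-a^2+(a-\alpha)^2\}=\lambda\E|W(S)|-\chi\nu^2-\kappa\alpha(a-\alpha).
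\]
Adding the two bounds shows that $\cL\ge\cL_*+\zeta_a/2$ on the sphere, w.h.p.

Apply this with $a=\alpha\pm\iota$, where $0<\iota<\alpha$, and take $\zeta$ small enough. The convex set $\{\cL\le\cL_*+\zeta\}$ contains $\w$ and $\widehat\w$ and misses both spheres. It therefore lies between them. The parallelogram law for $\w-\bth$, $\widehat\w-\bth$ and their midpoint gives
\[
\|\w-\widehat\w\|^2\le4(\alpha+\iota)^2-4(\alpha-\iota)^2=16\alpha\iota .
\]
It remains to choose $\iota$ small.
\end{proof}

\begin{lem}\label{lem:conv}
Let $\eta>0$. For all large $T'$, and then all large $L$, either run satisfies $\max_j\|\w_{j,T'}-\widehat\w\|\le\eta$ w.h.p.
\end{lem}

\begin{proof}
Call a quantity small if it vanishes in probability as $p\to\infty$, then $L\to\infty$, then $T'\to\infty$. By Lemma~\ref{lem:runs} and Theorem~\ref{thm:rate}, each $x_{j,T'}$ is small. Define $w^\circ$ as in \eqref{eq:ideal}, using all increments created up to time $T'$. It continues every node's martingale, so $\E(w^\circ-w_{j,T'})^2\le\Phi(x_{j,T'})$. Hence $\|\w^\circ-\w_{j,T'}\|$, $\|\w^\circ-\bth\|-\alpha$ and $|\w^\circ|_1/p-\E|W(S)|$ are all small.

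Consider the last step of stage $(j,T')$, and write the value of $h_j$ entering it as $H_ju^-$. Lemmas~\ref{lem:scalar} and~\ref{lem:program} give $\A_j(\w_{j,T'}-\bth)\approx\bg+\chi\bu^-$. The difference $u-u^-$ is a sum of at most $T'+1$ last-step increments, so $\|\bu-\bu^-\|$ is small. Therefore
\[
\|\y_j-\A_j\w^\circ-(\beps_j-\bg-\chi\bu)\|
\]
is small. Now $\Var g\to\alpha^2$, the function $U_a$ tends to $U$ uniformly as $a\to0$, and $|z-\chi U(z)|=(|z|-\chi)_+$. The law of large numbers applies because $\big||\epsilon_j-g-\chi u|-|\epsilon_j|\big|\le|g|+\chi$. It shows that $\cL(\w^\circ)-\cL_*$ is small. Apply Lemma~\ref{lem:stable} to $\w^\circ$.
\end{proof}

We also record a consequence of the martingale property. For $T\le T'$,
\begin{equation}\label{eq:gap}
\E(w_{j,T'}-w_{j,T})^2=\Phi(x_{j,T})-\Phi(x_{j,T'})\ \longrightarrow\ \cE_j(T)^2-\cE_j(T')^2\qquad(L\to\infty).
\end{equation}

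\section{Proof of Theorem~\ref{thm:lower}}

Fix a protocol, a horizon $T'\ge T$ and $L$. Truncate the coordinates of $\sqrt p\,\bbeta_{j,T}$ to $[-p,p]$ and round them to multiples of $1/p$. Since $\|\widehat\w\|=O_{\Pb}(1)$ by Lemma~\ref{lem:conv}, this increases the error by at most $o(1)$, w.h.p. Regard the rounded output as the message $M_{j,T}$, and let later messages be empty. All messages together have entropy $o(p^2)$.

Construct the truncated run on the same matrices by Lemma~\ref{lem:program}. The plan is to reveal each stage of this run together with the corresponding message, and to show that the unrevealed stages remain almost Gaussian.

\subsection{Causal Structure}

Order the stages by $(k,t')\le(j,t)$ if $t'+d_{jk}\le t$. Call a set of stages \emph{closed} if it contains everything below its members, and write ${\downarrow}\sigma=\{\sigma':\sigma'\le\sigma\}$. Let $R_\sigma$ be the list of the vectors $\Delta\bg$ and $\Delta\bh$ created in stage $\sigma$. Its law $\gamma_\sigma$ is a product of centered normal laws with bounded variances.

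Let $\mathcal P$ be generated by $\bth$, the noises and the public randomness. Let $Y_j$ consist of $\A_j$ and all private randomness of node $j$, including the Gaussian vectors used for innovations. The $Y_j$ are independent of each other and of $\mathcal P$. For $\sigma=(j,t)$, the pair $(R_\sigma,M_\sigma)$ is a function of $Y_j$, $\mathcal P$ and the pairs at stages below $\sigma$. For a closed set $J$, let $\cH_J$ be generated by $\mathcal P$ and the pairs at stages in $J$.

Suppose the $Y_k$ are conditionally independent, and we reveal a function of one $Y_k$ and of what is already known. They remain conditionally independent, and the conditional laws of the others do not change. Reveal $J$ in an order compatible with $\le$. If $(j,t)$ is the last stage of node $j$ in $J$, we may list ${\downarrow}(j,t)$ first. This gives
\begin{equation}\label{eq:rect}
\text{Law}(Y_j\mid\cH_J)=\text{Law}(Y_j\mid\cH_{{\downarrow}(j,t)}).
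\end{equation}
If $J$ contains no stage of node $j$, then $Y_j$ is independent of $\cH_J$.

Let $R$ be a random list with a target Gaussian law $\gamma$. Define $\mathsf d(R\mid\cH)$ as the expected Wasserstein distance between $\text{Law}(R\mid\cH)$ and $\gamma$, for the metric $\min\{1,\|R-R'\|\}$. Call $R$ \emph{fresh} given $\cH$ if $\mathsf d(R\mid\cH)\to0$. Equivalently, there is $R'\approx R$ with law $\gamma$ that is independent of $\cH$. We may take $R'$ to be a function of $\cH$, $R$ and an independent uniform variable.

Freshness is preserved when $\cH$ shrinks, and when $R$ is replaced by a list $\approx R$. It also has a chain rule. If $R_1$ is fresh given $\cH$, and $R_2$ is fresh given a $\sigma$-field containing $\cH$ and $R_1$, then $(R_1,R_2)$ is fresh given $\cH$ for the product law. This follows by making the two replacements in turn.

\subsection{A Short Message Cannot Predict the Next Stage}

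Fix $\sigma=(j,t)$ with $t\ge1$, and write $\A=\A_j$ and $J_0={\downarrow}(j,t-1)$. Let $\cF_0$ be generated by $\mathcal P$ and the $R_{\sigma'}$ with $\sigma'\in J_0$, without the messages. Given $\cF_0$, the matrix $\A$ is exposed on subspaces of bounded dimension. The \emph{input} of stage $\sigma$ is
\[
\xi_\sigma=(R_{\sigma'}:\ \sigma'<\sigma,\ \sigma'\notin J_0).
\]
A \emph{seed} is any list $\xi$ with the same Gaussian law.

Index the steps of the stage by $l$, and put $\Delta\bu_0=0$. Let $f(\A,\xi)$ be the list of increments defined recursively by
\begin{equation}\label{eq:response}
\Delta\bg_l=\A\Delta\w_l-\chi\Delta\bu_{l-1}\quad(l\le L),\qquad
\Delta\bh_l=\A\tp\Delta\bu_l+\kappa_j\Delta\w_l\quad(l<L).
\end{equation}
Here $\Delta\w_l$ and $\Delta\bu_l$ are the coordinatewise functions, prescribed by \eqref{eq:ideal}, of the $\cF_0$-measurable vectors, the input $\xi$ and the earlier increments of the stage. These functions are Lipschitz. So on $\{\|\A\|_\op\le C\}$, the map $f$ is Lipschitz in $\xi$. On the same event, a list that satisfies \eqref{eq:response} up to errors of norm $\iota$ is within $C\iota$ of $f(\A,\xi)$.

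We claim that
\begin{equation}\label{eq:Rf}
R_\sigma\approx f(\A,\xi_\sigma).
\end{equation}
By Lemma~\ref{lem:scalar}, every value of $w$ has expected derivative $\chi$ in each increment $\Delta h$ that it uses. In $\Delta w_l$ these derivatives cancel for all of node $j$'s increments except $\Delta h_{l-1}$. For $l=1$ they all cancel, because of the truncation. Similarly, the only expected derivative that survives in $\Delta u_l$ is $-\kappa_j/\delta_j$, in $\Delta g_l$. Lemma~\ref{lem:program} now gives \eqref{eq:Rf}.

\begin{lem}\label{lem:partial}
Let $\cF\supseteq\cF_0$, and suppose that, given $\cF$, the matrix $\A$ is exposed on subspaces of dimension at most $\iota p$. Let $\xi$ be a seed independent of $(\cF,\A)$. Then
\[
\mathsf d\big(f(\A,\xi)\mid\cF,\xi\big)\le C\sqrt\iota+o(1),
\]
where the target law is $\gamma_\sigma$, and neither $C$ nor the $o(1)$ term depends on $\cF$ or $\iota$.
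\end{lem}

\begin{proof}
Write $\A$ as in \eqref{eq:exposed}, with $\tA$ independent of $(\cF,\xi)$. View stage $\sigma$ as a program of its own, with the earlier fields and $\xi$ among its side variables. Apply Lemma~\ref{lem:program} to this program and the matrix $\tA$. We obtain a list $\widetilde R$ with law $\gamma_\sigma$, independent of $(\cF,\xi)$. It satisfies \eqref{eq:response} with $\tA$ in place of $\A$, up to errors of norm $o_{\Pb}(1)$. The law of these errors does not depend on $\cF$.

Given $\cF$, each of the associated vectors $\Delta\w_l,\Delta\bu_l,\Delta\bg_l,\Delta\bh_l$ has independent coordinates. They are centered by the martingale property, and their variances are bounded by the Lipschitz property. So for each such vector $\mathbf z$ and each $\cF$-measurable matrix $\mathbf Q$,
\begin{equation}\label{eq:frob}
\E[\|\mathbf Q\mathbf z\|^2\mid\cF]\le C\|\mathbf Q\|_F^2/p .
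\end{equation}
Now
\[
(\A-\tA)\Delta\w_l=\K\Delta\w_l-P_\cU^\perp\tA P_\cV\Delta\w_l-P_\cU\tA\Delta\w_l,\qquad
\tA\Delta\w_l\approx\Delta\bg_l+\chi\Delta\bu_{l-1}.
\]
The matrices $\K,P_\cU,P_\cV$ have rank at most $2\iota p$, and $\|\K\|_\op\le2\|\A\|_\op$. Applying \eqref{eq:frob} to them gives
\[
\E\min\{1,\|(\A-\tA)\Delta\w_l\|\}\le C\sqrt\iota+o(1).
\]
The same argument bounds $(\A-\tA)\tp\Delta\bu_l$ for $l<L$. Thus $\widetilde R$ satisfies \eqref{eq:response} for $\A$ itself up to errors of this size. Hence $\E\min\{1,\|\widetilde R-f(\A,\xi)\|\}\le C\sqrt\iota+o(1)$.
\end{proof}

The next lemma passes from linear measurements of $\A$ to arbitrary information about it.

\begin{lem}\label{lem:message}
Let $M$ be any discrete random variable with entropy $\mathrm{Ent}(M)=o(p^2)$. Let $\xi$ be a seed independent of $(\cF_0,\A,M)$. Then $f(\A,\xi)$ is fresh given $(\cF_0,M,\xi)$.
\end{lem}

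\begin{proof}
Fix $\iota>0$ and let $n=\lfloor\iota p/(2L)\rfloor$. Take seeds $\xi^1,\dots,\xi^n$, independent of each other and of $(\cF_0,\A,M)$. Compute $R^i=f(\A,\xi^i)$ in turn.

Let $\cF_i$ be generated by $\cF_{i-1}$, the seed $\xi^i$, the products with $\A$ and $\A\tp$ used to compute $R^i$, and a new independent uniform variable. Each computation adds at most $L$ dimensions to each exposed subspace. So for large $p$, Lemma~\ref{lem:partial} applies to every $\cF_{i-1}$. Using the uniform variable for an optimal coupling, we obtain an $\cF_i$-measurable list $Z^i$ such that
\[
\text{Law}(Z^i\mid\cF_{i-1},\xi^i)=\gamma_\sigma,\qquad \E\min\{1,\|Z^i-R^i\|\}\le C\sqrt\iota+o(1).
\]

The pairs $(\xi^i,Z^i)$ are independent given $\cF_0$. Mutual information is superadditive over independent variables, so
\[
\sum_{i=1}^nI(Z^i;M\mid\cF_0,\xi^i)\le\sum_{i=1}^nI\big((\xi^i,Z^i);M\mid\cF_0\big)\le\mathrm{Ent}(M).
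\]
For some $i$, therefore, the expected relative entropy of $\text{Law}(Z^i\mid\cF_0,M,\xi^i)$ with respect to $\gamma_\sigma$ is at most $\mathrm{Ent}(M)/n=o(p)$.

Talagrand's inequality \cite{Tal} states that, for a product Gaussian law $\gamma$ with coordinate variances at most $v$, the squared Euclidean $2$-Wasserstein distance from any law $\mu$ to $\gamma$ is at most $2v\,\mathrm{KL}(\mu\,\|\,\gamma)$. It gives $\mathsf d(Z^i\mid\cF_0,M,\xi^i)=o(1)$. Hence $\mathsf d(R^i\mid\cF_0,M,\xi^i)\le C\sqrt\iota+o(1)$.

The left side equals $\mathsf d(f(\A,\xi)\mid\cF_0,M,\xi)$, because $\xi^i$ and $\xi$ have the same joint law with $(\cF_0,\A,M)$. Let $p\to\infty$ and then $\iota\to0$.
\end{proof}

\subsection{Induction over the Network}

\begin{lem}\label{lem:induct}
If $J$ is closed and contains every stage strictly below $\sigma$, but not $\sigma$, then $R_\sigma$ is fresh given $\cH_J$. Consequently, for closed sets $J\subseteq J'$, the list $(R_\sigma:\sigma\in J'\setminus J)$ is fresh given $\cH_J$.
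\end{lem}

\begin{proof}
The second claim follows from the first by the chain rule. We prove the first by induction on $t$, where $\sigma=(j,t)$. If $t=0$, then $Y_j$ is independent of $\cH_J$, so $R_\sigma$ has exactly the conditional law $\gamma_\sigma$.

Let $t\ge1$ and $J_0={\downarrow}(j,t-1)$. All stages in the input $\xi_\sigma$ have times less than $t$. By the induction hypothesis and the chain rule, $\xi_\sigma$ is fresh given $\cH_{J_0}$. Choose a seed $\xi\approx\xi_\sigma$ that is independent of $\cH_{J_0}$ and is a function of $\cH_{J_0}$, $\xi_\sigma$ and an independent uniform variable $V$.

By \eqref{eq:rect}, $\A_j$ is conditionally independent of $(\cH_J,V)$ given $\cH_{J_0}$. This has two consequences. First, $\xi$ is independent of $(\cH_{J_0},\A_j)$. So Lemma~\ref{lem:message}, with $M$ the list of messages in $J_0$, shows that $f(\A_j,\xi)$ is fresh given $(\cH_{J_0},\xi)$. Second, the conditional law of $f(\A_j,\xi)$ given $(\cH_J,V)$ equals its conditional law given $(\cH_{J_0},\xi)$. So it is fresh given $\cH_J$. Finally, $R_\sigma\approx f(\A_j,\xi_\sigma)\approx f(\A_j,\xi)$.
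\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J={\downarrow}(j,T)$ and $J'={\downarrow}(j,T')$. The rounded output $\w^{\rm out}$ and the vector $\w_{j,T}$ are $\cH_J$-measurable. By Lemma~\ref{lem:induct}, we can replace the increments from $J'\setminus J$ by nearby Gaussian vectors independent of $\cH_J$. Since $W_x$ is Lipschitz, this gives
\[
\w_{j,T'}\approx\w_{j,T}+\mathbf z .
\]
Given $\cH_J$, the coordinates of $\mathbf z$ are independent and centered, with bounded variances. Unconditionally, $\mathbf z$ has the law of $\w_{j,T'}-\w_{j,T}$.

The component of $\mathbf z$ along the $\cH_J$-measurable direction $\w^{\rm out}-\w_{j,T}$ has Euclidean length $O_{\Pb}(1)$. Hence
\[
\|\w^{\rm out}-\w_{j,T'}\|\ge\|\mathbf z\|-o_{\Pb}(1)=\sqrt{\Phi(x_{j,T})-\Phi(x_{j,T'})}-o_{\Pb}(1).
\]
Choose $T'$ large and then $L$ large. By \eqref{eq:gap} and Theorem~\ref{thm:rate}, the square root is at least $\cE_j(T)-\eta/3$. By Lemma~\ref{lem:conv}, $\|\w_{j,T'}-\widehat\w\|\le\eta/3$ w.h.p. The theorem follows.
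\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Every algorithm below has a bounded number of Lipschitz steps. So if the vectors of a program satisfy its equations up to $\approx$, then its iterates are $\approx$ those vectors. For the same reason, rounding the messages has no effect in the limit.

\begin{proof}[Proof of part (a)]
In the full run, $h_j=H_ju^-$ before a step, where $u^-$ is the previous value of $u$. Lemmas~\ref{lem:scalar} and~\ref{lem:program} give
\begin{equation}\label{eq:realize}
\y_j-\A_j\w+\chi\bu^-\approx\beps_j-\bg,\qquad \A_j\tp\bu+\kappa_j\w\approx\kappa_j\bth+\mathbf H_ju .
\end{equation}
So Algorithm~\ref{alg} with the oracle start follows the full run, with $\bs_j\approx\kappa_j\bth+\bh_j$ and $v_j=\nu_j^2-\Var h_j$. Now use \eqref{eq:gap} and Lemma~\ref{lem:conv}.
\end{proof}

To remove the oracle, we first compute an estimate of $\bth$ whose risk is strictly below $\alpha^2$.

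\begin{lem}\label{lem:warm}
There is a program with a variable $w^0$ satisfying $\E(w^0-\theta)^2<\alpha^2$ and the following property. In a fixed number of rounds, and without knowing $\bth$ or the noises, each node $j$ can compute $\w^0$ and $\beps_j-\bm\Gamma_j(w^0-\theta)$ up to $\approx$.
\end{lem}

\begin{proof}
Suppose that all nodes hold $w$ with $\E(w-\theta)^2\le\mu^2\alpha^2$, where $\mu\ge1$, and that node $j$ holds $z_j=\epsilon_j-\Gamma_j(w-\theta)$. Initially this holds with $\w=0$, $\mathbf z_j=\y_j$ and $\mu$ large. One iteration is as follows.

Node $j$ adds independent Gaussian noise to $z_j$, so that its Gaussian part has variance exactly $\mu^2\alpha^2$. It sets $u_j=U(z_j/\mu)$. Put
\[
\kappa_j'=\frac{\delta_j\Pb(|\epsilon_j/\mu-\alpha Z|<\chi)}{\mu\chi},\qquad \kappa'=\sum_j\kappa_j' .
\]
For any $c>0$, the probability $\Pb(|e-\alpha Z|<c)$ is strictly decreasing in $|e|$. Hence $\sum_j\delta_j\E u_j^2\le\nu^2$ and $\kappa'\ge\kappa/\mu$, the latter strictly if $\mu>1$.

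In $D$ rounds, all nodes form
\[
\frac\kappa{\kappa'}\sum_j(\A_j\tp\bu_j+\kappa_j'\w)\approx\kappa\bth+\frac\kappa{\kappa'}\sum_j\mathbf H_ju_j .
\]
Let $\mu_+=\max\{1,\kappa/\kappa'\}$. By adding common Gaussian noise, they obtain a variable $s$ of the form $\kappa\theta+\mu_+\nu Z$. They set $w_+=\mu_+W(s/\mu_+)$.

The risk $\E(\soft(y+\nu Z)-y)^2$ has derivative $2y\,\Pb(|y+\nu Z|<\lambda)$ in $y$. It therefore does not increase when $y$ is divided by $\mu_+\ge1$, and so $\E(w_+-\theta)^2\le\mu_+^2\alpha^2$. By Lemma~\ref{lem:program}, node $j$ obtains its new $\mathbf z_j$ by adding a known multiple of $\bu_j$ to $\y_j-\A_j\w_+$.

The map $\mu\mapsto\mu_+$ is continuous, fixes $1$, and satisfies $1\le\mu_+<\mu$ for $\mu>1$. So its iterates tend to $1$.

Finally, $\E[\theta\mid S=s]$ is smooth in $s$ and $W$ is not, so the two functions differ. Hence some bounded Lipschitz $\psi$ has $\E[(W(S)-\theta)\psi(S)]<0$. After scaling $\psi$ down, $\E(W(S)+\psi(S)-\theta)^2<\alpha^2$. By continuity, $w^0=W(s)+\psi(s)$ has risk below $\alpha^2$ once $\mu_+$ is close enough to $1$. The corresponding $\mathbf z_j$ is obtained as before.
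\end{proof}

\paragraph{The warm start.} Choose $t_0\ge D$ such that $\E(w^0-\theta)^2<\alpha^2-\Phi(x_j(t))$ for all $j$ and all $t_0-D\le t<t_0$. For large $L$, the same holds with the value $x_{j,t}$ of the full run in place of $x_j(t)$.

For each such $t$, node $j$ takes $\beps_j-\bm\Gamma_j(w^0-\theta)$ and adds independent Gaussian noise, so that the Gaussian part has variance $\alpha^2-\Phi(x_{j,t})$. Call the result $\mathbf z$. The node sets
\[
\bu_j=U_{\Phi(x_{j,t})}(\mathbf z),\qquad \bs_j=\A_j\tp\bu_j+\kappa_j\w^0,\qquad v_j=F_j(x_{j,t}).
\]
The pairs are distributed in $D$ further rounds. Each node keeps its own state of time $t_0-1$.

\begin{proof}[Proof of part (b)]
At the initial times, $\bs_j\approx\kappa_j\bth+\widetilde\bh_j$, where $\widetilde h_j=H_ju_j$ has the same variance as $h_j$ at the end of the corresponding stage of the full run. The variances and expected derivatives in a step depend only on the variances entering it. By induction, \eqref{eq:realize} continues to hold. So the algorithm follows a program with variables $\widetilde w,\widetilde g,\widetilde u,\widetilde h_j$, which has the same maps and the same field variances as the full run at every step.

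Place both runs in one program. For centered, jointly Gaussian $G,G'$ of equal variance and a Lipschitz function $\varphi$,
\[
\E(\varphi(G)-\varphi(G'))^2\le\E\varphi'(G)^2\;\E(G-G')^2 .
\]
This follows from the Hermite expansion of $\varphi$ and the inequality $1-\varrho^i\le i(1-\varrho)$ for $|\varrho|\le1$.

Let $\Lambda_k=\E(h_k-\widetilde h_k)^2$ for the fields entering a step of stage $(j,t)$. Fields of different nodes are independent. Apply the inequality conditionally on $\theta$, and then conditionally on $\epsilon_j$. By Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:contract}
\E(w-\widetilde w)^2\le\Phi'(x)\sum_k\Lambda_k,\qquad
\Lambda_j^{\rm new}\le F_j'(x)\sum_k\Lambda_k\le F_j'(x_j(t))\sum_k\Lambda_k .
\end{equation}
The last step uses concavity and $x\ge x_j(t)$.

Let $\Lambda_j(t)\le4\nu^2$ be the upper limit, as $L\to\infty$, of $\Lambda_j$ at the end of stage $(j,t)$. Iterating \eqref{eq:contract} within the stage and using $F_j'\le\omega_j<1$ gives
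\[
\Lambda_j(t)\le F_j'(x_j(t))\sum_k\Lambda_k(t-d_{jk}),\qquad t\ge t_0 .
\]
Put $\phi_j(t)=\Lambda_j(t)/v_j(t)$. By \eqref{eq:rec}, \eqref{eq:expand} and $x_j(t)\asymp t^{-2}$, there is $c'>0$ such that, for large $t$,
\[
\phi_j(t)\le\frac{x_j(t)F_j'(x_j(t))}{F_j(x_j(t))}\max_k\phi_k(t-d_{jk})\le\Big(1-\frac{c'}t\Big)\max_k\phi_k(t-d_{jk}).
\]
If the maximum is attained at $k=j$, then $\phi_j(t)=0$. So the maximum may be taken over the previous $D$ times. Since $\sum1/t$ diverges along every arithmetic progression, $\phi_j(t)\to0$. That is, $\Lambda_j(t)=o(t^{-2})$.

By \eqref{eq:contract}, the value of $\Lambda_j$ entering the last step has upper limit at most $\omega_j(1-\omega_j)^{-1}\sum_{k\ne j}\Lambda_k(t-d_{jk})$. Therefore
\[
\limsup_{L\to\infty}\E(w_{j,t}-\widetilde w_{j,t})^2=o(t^{-2}).
\]

After $T$ rounds in total, the algorithm has completed stage $t=T-O(1)$. Take $T$ large and then $L$ large. The last display gives $\|\widetilde\w_{j,t}-\w_{j,t}\|\le\eta C_*\bar d/(2T)$ w.h.p. Equation \eqref{eq:gap}, Lemma~\ref{lem:conv} and Theorem~\ref{thm:rate} give $\|\w_{j,t}-\widehat\w\|\le(1+\eta/3)C_*\bar d/T$ w.h.p. The triangle inequality completes the proof.
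\end{proof}

\end{document}
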